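# THE EXACT STEP-SIZE EXPONENT OF THE ALTERNATING RESOLVENT ALGORITHM FOR m-ACCRETIVE OPERATORS IN REAL $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the resolvent parameters $\beta_n,\gamma_n$ may vanish in the prox-Tikhonov alternating resolvent algorithm for two m-accretive operators with a common zero in a real $L^p$ space. Let the anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $2<p<\infty$, the algorithm converges strongly to a common zero whenever $\alpha_n=O(\min\{1,\beta_n,\gamma_n\}^{\theta_p})$, where
$$\theta_p=\frac{p(1+M_p^2)}{1+pM_p^2}$$
and $M_p$ is the numerical radius of the rotation by a right angle in $\ell_p^2$. In dimension at least two, no smaller exponent has this property. We have $\theta_4=\theta_6=3$, $\theta_p<4$ for all $p>2$, and $\theta_p\to2$ as $p\to\infty$. For $1<p\le2$ the corresponding condition is $\alpha_n=o(\min\{1,\beta_n,\gamma_n\}^2)$.

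*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 31C20.

*Key words and phrases.* m-accretive operators, alternating resolvents, vanishing step sizes, numerical radius, $p$-harmonic functions on networks.

## 1. Introduction

Let $E=L^p(\mu)$ be a real Lebesgue space, $1<p<\infty$, with normalized duality mapping $j$. An operator $A:D(A)\subset E\to2^E$ is accretive if $\langle v-v',j(x-x')\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is m-accretive if, in addition, $I+\lambda A$ is onto for every $\lambda>0$. Its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive self-mappings of $E$ with fixed point set $A^{-1}0$.

Given two such operators, we look for a point of
$$S:=A^{-1}0\cap B^{-1}0 .$$
In a Hilbert space, applying two fixed resolvents in turn gives weak convergence; see Bauschke, Combettes and Reich [4]. Strong convergence can be obtained by adding an anchor $u$:
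$$\begin{cases}x_{2n+1}=J^A_{\beta_n}(\alpha_nu+(1-\alpha_n)x_{2n}),& n=0,1,\dots,\\ x_{2n}=J^B_{\gamma_n}(x_{2n-1}),& n=1,2,\dots.\end{cases}\tag{1.1}$$
Boikanyo and Moroşanu [5, 6] studied schemes of this kind in Hilbert spaces. Kim and Tuyen [7] treated (1.1) in a class of uniformly convex spaces that includes $L^p$. They proved convergence to $Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. Their Condition A asks that $\{\beta_n\}$ and $\{\gamma_n\}$ have bounded variation and a positive lower bound. The results of Aoyama and Toyoda [1, 2] on Halpern-type iterations need no bounded variation, but for resolvents they keep the lower bound.

Sulaver [12] recently allowed the resolvent parameter to vanish in a closely related Hilbert space iteration. The sharp condition there is that $\alpha_n$ be negligible compared with the square of that parameter. In $L^p$ with $p>2$, the same reasoning uses the modulus of convexity and leads to the $p$-th power in place of the square.

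This suggests the following question: *what is the correct power for* (1.1) *in $L^p$?*

The purpose of this paper is to compute it. Put
$$M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p},\qquad\text{and, for }p>2,\qquad \theta_p=\frac{p(1+M_p^2)}{1+pM_p^2}.\tag{1.2}$$
The constant $M_p$ is the numerical radius of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on $\ell_p^2$, familiar from the theory of the numerical index [10].

Suppose that $p>2$, $S\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We prove that (1.1) converges to $Q_Su$ if $\alpha_n=O(\min\{1,\beta_n,\gamma_n\}^{\theta_p})$, with no regularity assumption on the parameters (Theorem 3.2). If $\dim E\ge2$, every smaller exponent fails (Theorem 3.3). For parameters that are powers of $n+1$, we obtain a necessary and sufficient condition for every $1<p<\infty$, including the borderline case (Corollary 3.4). Although the convexity of $L^p$ deteriorates as $p\to\infty$, the exponent stays below $4$ and returns to the Hilbert space value $2$.

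The main step is a lower estimate for the amount by which a resolvent moves a point towards a zero. We prove it by summing accretivity inequalities over the edges of a weighted graph, embedded in $L^p$ by $p$-harmonic functions. Graphs with terminals are a known tool in Lipschitz extension problems; see [9]. The argument needs resolvents defined on all of $E$, so we do not treat the weaker range condition on a convex subset that is also allowed in [7].

## 2. Preliminaries

We write $\varphi(t)=|t|^{p-2}t$, so that $j(x)$ is a positive multiple of $\varphi(x)$ for $x\ne0$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. By (1.2) and homogeneity,
$$M_p(|X|^p+|Y|^p)+\varphi(X)Y-\varphi(Y)X\ge0\qquad(X,Y\in\mathbb R),\tag{2.1}$$
with equality for some $(X,Y)\neq(0,0)$.

For $p>2$, put
$$\tau_p=\frac{p-1}{1+M_p^2},\qquad\sigma_p=M_p^2\tau_p .$$
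Then $\sigma_p+\tau_p=p-1$ and $\theta_p=p/(1+\sigma_p)$. Since $\log(p-1)\ge\frac{p-2}{p-1}$,
$$0<M_p\le\max_{0\le t\le1}(t-t^{p-1})=\frac{p-2}{p-1}(p-1)^{-1/(p-2)}\le\frac{p-2}{p-1}e^{-1/(p-1)}\le\frac{p-2}p .$$
Hence $M_p^2<(p-2)/p$, which means that
$$\tau_p>p/2\quad\text{and}\quad\theta_p>2.\tag{2.2}$$

**Lemma 2.1.** *If $A$ is m-accretive, then $\min\{1,\lambda\}\|x-J^A_1x\|\le2\|x-J^A_\lambda x\|$ for all $x\in E$ and $\lambda>0$.*

*Proof.* For $0<\nu\le\nu'$, the resolvent identity [3] gives $\|J^A_{\nu'}x-J^A_\nu x\|\le(1-\nu/\nu')\|x-J^A_{\nu'}x\|$. Apply this with $\{\nu,\nu'\}=\{1,\lambda\}$. $\square$

**Lemma 2.2.** *Let $A$ be m-accretive with $0\in A0$, and let $\|x\|\le1$ and $\lambda>0$. Put $\xi=x-J^A_\lambda x$ and $D=\|x\|-\|J^A_\lambda x\|$. Then:*

(i) $\|\xi\|^{\max\{2,p\}}\le CD$;

(ii) *$\|rx-J^A_\lambda(rx)\|^{\max\{2,p\}}\le C\|\xi\|$ for $0\le r\le1$;*

(iii) *if $p>2$, then $\int(|x|+|\xi|)^{p-2}\xi^2\,d\mu\le CD$ and $\int\xi\varphi(x)\,d\mu\le CD$.*

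*Proof.* Accretivity gives $\int\xi\varphi(x-\xi)\,d\mu\ge0$. If $p\le2$, (i) follows by taking $y=x-\xi$ in the inequality
$$\|y+\xi\|^2\ge\|y\|^2+2\langle\xi,j(y)\rangle+(p-1)\|\xi\|^2$$
of [14]. If $p>2$, Taylor's formula gives the pointwise inequalities
$$|x|^p-|x-\xi|^p\ge p\,\xi\varphi(x-\xi)+c(|x|+|\xi|)^{p-2}\xi^2,$$
$$|\varphi(x)-\varphi(x-\xi)|\le C(|x|+|\xi|)^{p-2}|\xi| .$$
Since $\|x\|^p-\|x-\xi\|^p\le pD$, we obtain (iii), and hence (i).

Finally, $\|J^A_\lambda x\|\le\|J^A_\lambda(rx)\|+(1-r)\|x\|$. So $\|rx\|-\|J^A_\lambda(rx)\|\le D\le\|\xi\|$, and (ii) follows from (i) applied to $rx$. $\square$

**Lemma 2.3** ([11, 13]). *Let $T$ be a nonexpansive self-mapping of a uniformly smooth Banach space, with nonempty fixed point set $F$. There is a sunny nonexpansive retraction $Q_F$ onto $F$. For every $u$ and every bounded sequence $\{v_n\}$ with $v_n-Tv_n\to0$,*
$$\limsup_{n\to\infty}\langle u-Q_Fu,j(v_n-Q_Fu)\rangle\le0.$$

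We use this with $T=\frac12(J^A_1+J^B_1)$. When $S\ne\emptyset$, strict convexity gives $F=S$.

**Lemma 2.4** ([15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_nc_n+d_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$, $\limsup c_n\le0$, $d_n\ge0$ and $\sum d_n<\infty$. Then $a_n\to0$.*

A *network* is a countable, locally finite graph whose edges carry conductances $c_{vv'}>0$ with finite total sum. All functions on its nodes will be real and bounded. Put
$$Lz(v)=\sum_{v'\sim v}c_{vv'}\varphi(z(v)-z(v')).$$
Summation by parts gives
$$\sum_vw(v)Lz(v)=\sum_{\text{edges }vv'}c_{vv'}\,(w(v)-w(v'))\,\varphi(z(v)-z(v')).\tag{2.3}$$
The following facts are standard.

**Lemma 2.5.** *Let $W$ be a set of nodes to which every node is joined by a path.*

(i) *If $z\le z'$ on $W$ and $Lz\le Lz'$ off $W$, then $z\le z'$.*

(ii) *Every bounded function on $W$ has a unique bounded extension $z$ with $Lz=0$ off $W$.*

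*Proof.* (i) Apply (2.3) to $z$ and to $z'$ with $w=(z-z')_+$, and subtract. The left side is nonpositive. Each term on the right is nonnegative, and is positive if $w(v)\ne w(v')$. Thus $w$ is constant along paths, and so $w=0$.

(ii) Choose a compact interval containing the prescribed values. The extensions with values in this interval form a compact set in the product topology. The energy $\sum c_{vv'}|z(v)-z(v')|^p$ is continuous on this set and so has a minimizer. By truncation, it minimizes the energy among all bounded extensions. Varying one value gives $Lz=0$ off $W$. Uniqueness follows from (i). $\square$

## 3. Main results

The following condition replaces Condition A of [7].

**Condition B.** Let $\alpha_n\in(0,1]$, $\beta_n>0$, $\gamma_n>0$, and put $\lambda_n=\min\{1,\beta_n,\gamma_n\}$. We require:

(1) $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;

(2) $\alpha_n=O(\lambda_n^{\theta_p})$ if $p>2$, and $\alpha_n=o(\lambda_n^2)$ if $1<p\le2$.

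Convergence under this condition rests on an estimate for a single resolvent.

**Theorem 3.1.** *Let $p>2$. There are $r,\bar\beta\in(0,1)$, depending only on $p$, with the following property. If $A$ is m-accretive in $E$, $0\in A0$, $\|x\|\le1$ and $0<\beta<\bar\beta$, then*
$$\|rx-J^A_1(rx)\|^{p^2}\le\exp\Big(-\sqrt{p^{-1}\log(1/\beta)}\Big)\Big(1+\frac{\|x\|-\|J^A_\beta x\|}{\beta^{\theta_p}}\Big).\tag{3.1}$$

We first construct the network used in its proof. Let $t_0\in(0,1)$ attain the maximum in (1.2), and put $a=\tau_pM_pt_0$ and $b=\tau_pM_p/t_0$. The equality $M_p(1+t_0^p)=t_0-t_0^{p-1}$ gives both of the identities
$$a-\sigma_p=t_0^p(\sigma_p+b),\qquad a^{p-1}(\tau_p+a)=t_0^pb^{p-1}(\tau_p-b).\tag{3.2}$$
In particular, $a>\sigma_p$, $\tau_p>b$ and $t_0^pb^{p-1}>a^{p-1}$.

For small $\varepsilon>0$, put
$$\sigma=\sigma_p+4\varepsilon,\qquad\tau=\tau_p-4\varepsilon,\qquad N=\lfloor\varepsilon^{-3}\rfloor,\qquad\delta=e^{-N\varepsilon},$$
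$$l_1=-a,\qquad l_2=b,\qquad\omega_1=1,\qquad\omega_2=\frac{1-e^{\varepsilon(\sigma-a)}}{e^{\varepsilon(\sigma+b)}-1}.$$
Then $\sigma+\tau=p-1$. By (2.2) and (3.2), $\tau>p/2$ and $\omega_2=t_0^p+O(\varepsilon)$.

Consider the points $(t,s)$ with $s=k\varepsilon$, $0\le k\le N$, and $t\in\varepsilon((a+b)\mathbb Z-ka)$. For $k<N$ and $i=1,2$, join
$$(t,s)\quad\text{to}\quad(t+\varepsilon l_i,s+\varepsilon)\quad\text{with conductance}\quad\omega_ie^{-t+\tau s}.$$
Keep only the edges having an end with $t>0$, together with their ends. The edges between $s=k\varepsilon$ and $s=(k+1)\varepsilon$ form the $k$-th *layer*. Summing a geometric series, we get
$$\text{total conductance of the $k$-th layer}\le C\varepsilon^{-1}e^{\tau k\varepsilon}.\tag{3.3}$$

Let $V_0$ be the set of nodes with $t\le0$, and $V_1$ the set of nodes with $t>0$ and $s=N\varepsilon$. The remaining nodes are called *inner*. Fix an inner node $v_0=(t_*,0)$ with $1\le\varepsilon t_*\le2$. Let $\zeta$ be the function with
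$$\zeta=0\text{ on }V_0,\qquad\zeta=1\text{ on }V_1,\qquad L\zeta=0\text{ at all inner nodes}.$$
By Lemma 2.5, $0\le\zeta\le1$. Put $\vartheta=\zeta(v_0)$.

The two identities in (3.2) are responsible for the two parts of the next lemma.

**Lemma 3.1.** *There is $r\in(0,1)$, depending only on $p$, such that for all sufficiently small $\varepsilon$:*

(i) *the function $h(t,s)=e^{-s}$ satisfies $Lh\ge0$ at every inner node;*

(ii) $\vartheta\ge r$.

*Proof.* At an inner node $(t,s)$ with $s>0$, the edge to $(t-\varepsilon l_i,s-\varepsilon)$ has conductance $\omega_ie^{-t+\tau s}e^{-\varepsilon(\tau-l_i)}$. So $Lh(t,s)$ is a positive multiple of
$$1+\omega_2-e^{\varepsilon(\sigma-a)}-\omega_2e^{\varepsilon(\sigma+b)}=0 .$$
When $s=0$, clearly $Lh>0$. This proves (i).

For (ii) we construct a subsolution. Let $\Gamma\ge4$ and $\Lambda\ge1$ be constants to be chosen, and put
$$G(\rho)=\int_0^\rho\frac{d\rho'}{\cosh(\Gamma(\rho'-2))},\qquad\psi(t,s)=e^{\Lambda(\varepsilon^2s-1)}G(\varepsilon t).$$
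We have
$$G<1,\qquad0<G'\le1,\qquad|G''|\le\Gamma G',\qquad G''\ge\tfrac12\Gamma G'\ \text{ on }(-\infty,\tfrac32].\tag{3.4}$$
Thus $\psi\le\zeta$ on $V_0\cup V_1$. If $L\psi\le0$ at the inner nodes, then Lemma 2.5 gives (ii) with $r=e^{-\Lambda}G(1)$.

Fix an inner node $(t,s)$, and put
$$\rho=\varepsilon t,\qquad X=G'(\rho),\qquad Y=\Lambda\varepsilon G(\rho),\qquad Z=X+Y .$$
These numbers are positive. Below, $o(\cdot)$ refers to $\varepsilon\to0$ with $\Gamma,\Lambda$ fixed, uniformly in the node. The constants $c,C$ do not depend on $\Gamma$ or $\Lambda$.

Up to a common positive factor, the restrictions of $\psi$ to the two lattice directions through $(t,s)$ are
$$g_i(\eta)=\varepsilon^{-1}e^{\Lambda\varepsilon^2\eta}G(\rho+\varepsilon l_i\eta),\qquad|\eta|\le\varepsilon .$$
We have $g_i'(0)=l_iX+Y$. By (3.4), at the point $\rho+\varepsilon l_i\eta$ we have $G'=(1+o(1))X$ and $G=G(\rho)+o(1)X$. Therefore
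$$\begin{aligned}g_i''(\eta)&=\varepsilon e^{\Lambda\varepsilon^2\eta}\big(l_i^2G''+2l_i\Lambda\varepsilon G'+\Lambda^2\varepsilon^2G\big)(\rho+\varepsilon l_i\eta)\\&=\varepsilon l_i^2G''(\rho+\varepsilon l_i\eta)+o(\varepsilon)Z.\end{aligned}\tag{3.5}$$
In particular, $|g_i''|\le C\Gamma\varepsilon Z$ for small $\varepsilon$. So the difference quotients $d_i^\pm=\pm(g_i(\pm\varepsilon)-g_i(0))/\varepsilon$ satisfy
$$d_i^\pm=l_iX+Y+o(\varepsilon)Z,\qquad d_i^+-d_i^-=\varepsilon g_i''(\eta_i)\tag{3.6}$$
for some $|\eta_i|\le\varepsilon$. We shall also use
$$\varphi(Y-aX)\ge-(aX)^{p-1},\qquad\varphi(Y+bX)\ge(bX)^{p-1}+cYZ^{p-2}.\tag{3.7}$$

If $s=0$, then $-L\psi(t,s)$ is a positive multiple of
$$\varphi(d_1^+)+\omega_2\varphi(d_2^+)\ge(t_0^pb^{p-1}-a^{p-1})X^{p-1}+cYZ^{p-2}-o(1)Z^{p-1}.$$
This is positive for small $\varepsilon$.

If $s>0$, then $-L\psi(t,s)$ is a positive multiple of $\Sigma_1+\Sigma_2$, where
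$$\Sigma_1=\sum_{i=1}^2\omega_i\frac{1-e^{-\varepsilon(\tau-l_i)}}{\varepsilon}\varphi(d_i^-),\qquad\Sigma_2=\sum_{i=1}^2\omega_i\frac{\varphi(d_i^+)-\varphi(d_i^-)}{\varepsilon}.$$
By (3.6), (3.7) and the second identity in (3.2),
$$\begin{aligned}\Sigma_1&\ge(\tau_p+a)\varphi(Y-aX)+t_0^p(\tau_p-b)\varphi(Y+bX)-C\varepsilon Z^{p-1}\\&\ge Z^{p-2}(cY-C\varepsilon Z).\end{aligned}$$
By the mean value theorem,
$$\Sigma_2=(p-1)\sum_{i=1}^2\omega_i|d_i|^{p-2}g_i''(\eta_i),$$
where $d_i$ lies between $d_i^-$ and $d_i^+$. Here $|d_i|\le CZ$ and $d_2\ge cZ$.

Case 1. $\rho\le1$. By (3.4) and (3.5), $g_i''\ge\frac12\varepsilon l_i^2\Gamma X-o(\varepsilon)Z$. Hence
$$\Sigma_1+\Sigma_2\ge Z^{p-2}(cY+c\Gamma\varepsilon X-C\varepsilon Z).$$
Fix $\Gamma$ so that $c\Gamma\ge C$ in this inequality. The right side is then nonnegative for small $\varepsilon$.

Case 2. $\rho>1$. Now $Y\ge\Lambda\varepsilon G(1)X$ and
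$$\Sigma_1+\Sigma_2\ge Z^{p-2}(cY-C\Gamma\varepsilon Z).$$
Fix $\Lambda$ so that $c\Lambda G(1)\ge2C\Gamma$ in this inequality. Again the right side is nonnegative for small $\varepsilon$.

We have chosen $\Gamma$, then $\Lambda$, and then the bound on $\varepsilon$, all in terms of $p$ alone. $\square$

For $x,y\in\mathbb R$, let $z=z^{x,y}$ be the function with
$$z=0\text{ on }V_0,\qquad z=x\text{ on }V_1,\qquad z(v_0)=y,\qquad Lz=0\text{ elsewhere}.$$
Define
$$\Phi_0(x,y)=Lz(v_0),\qquad\Phi_1(x,y)=\sum_{v\in V_1}Lz(v),\qquad K=\sum_{v\in V_1}L\zeta(v).$$
By (3.3), $0\le K\le C\varepsilon^{-1}\delta^{-\tau}$.

**Lemma 3.2.** *Let $\varepsilon$ be sufficiently small, $x,y\in\mathbb R$ and $m=|x|+|y|$. Then*
$$(y-\vartheta x)\Phi_0(x,y)\ge c\,\varepsilon^{2p-2}e^{-2/\varepsilon}|y-\vartheta x|^p,\tag{3.8}$$
$$|\Phi_1(x,y)-K\varphi(x)|\le C\varepsilon^{-1}m^\tau\max\{|x|,\delta m\}^\sigma.\tag{3.9}$$

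*Proof.* Note that $x\zeta=z^{x,\vartheta x}$ and $L(x\zeta)(v_0)=0$. The function $w=z-x\zeta$ vanishes on $V_0\cup V_1$. Apply (2.3) to $z$ and to $x\zeta$, subtract, and use $(\varphi(X)-\varphi(Y))(X-Y)\ge2^{2-p}|X-Y|^p$. This gives
$$(y-\vartheta x)\Phi_0(x,y)\ge2^{2-p}\sum_{\text{edges }vv'}c_{vv'}|w(v)-w(v')|^p .$$
The path from $v_0$ in the direction $(-a,1)$ reaches $V_0\cup V_1$ in at most $C\varepsilon^{-2}$ steps. Each of its edges has conductance at least $e^{-2/\varepsilon}$. Hölder's inequality along this path proves (3.8).

For (3.9), we may assume that $m>0$. Changing the signs of both $x$ and $y$ if necessary, we may also assume that $y\ge\vartheta x$. Then $w\ge0$ by Lemma 2.5. For adjacent nodes put
$$d(v,v')=c_{vv'}\big[\varphi(z(v)-z(v'))-\varphi(x\zeta(v)-x\zeta(v'))\big].$$
This quantity is antisymmetric. It is nonnegative if $v'\in V_0\cup V_1$, and zero if both nodes lie in $V_0\cup V_1$. Moreover,
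$$K\varphi(x)-\Phi_1(x,y)=\sum_{v'\in V_1}\sum_{v\sim v'}d(v,v').$$
We claim that, for every $0\le k<N$,
$$0\le K\varphi(x)-\Phi_1(x,y)\le\sum_{k\text{-th layer}}|d(v,v')|.\tag{3.10}$$
This is clear for $k=N-1$. For smaller $k$, sum the equations $\sum_{v'\sim v}d(v,v')=0$ over the inner nodes $v$ with $s>k\varepsilon$. The edges between two such nodes cancel. The edges into $V_1$ contribute $K\varphi(x)-\Phi_1(x,y)$, and those into $V_0$ contribute a nonnegative amount. All the remaining edges lie in the $k$-th layer. This proves (3.10).

By Lemmas 2.5 and 3.1(i), $|z|\le|x|+|y|h$. Choose $k\in\{0,\dots,N-1\}$ such that
$$e^{-(k+1)\varepsilon}\le\max\{|x|/m,\delta\}\le e^{-k\varepsilon}.$$
At the ends of the edges of the $k$-th layer, both $|z|$ and $|x\zeta|$ are at most $2me^{-k\varepsilon}$. By (3.3), the right side of (3.10) is at most $C\varepsilon^{-1}m^{p-1}e^{-\sigma k\varepsilon}$. This gives (3.9). $\square$

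*Proof of Theorem 3.1.* Let $r$ be as in Lemma 3.1. For small $\beta\le\frac12$, define $\varepsilon$ by
$$\beta=e^{-(1+\sigma_p)/\varepsilon^2}.$$
Put $U=I-J^A_\beta$, $\xi=Ux$ and $D=\|x\|-\|J^A_\beta x\|$. Also put
$$w=\vartheta x-J^A_1(\vartheta x),\qquad y=J^A_1(\vartheta x)+\beta w .$$
We have $w\in A(J^A_1(\vartheta x))$, and $y$ is a convex combination of $\vartheta x$ and $J^A_1(\vartheta x)$. Hence
$$Uy=\beta w,\qquad y-\vartheta x=-(1-\beta)w,\qquad\|y\|\le1.\tag{3.11}$$

We now solve the network problem at each point of the measure space, setting $z_v(\cdot)=z^{x(\cdot),y(\cdot)}(v)$. By Lemma 2.5, the solution depends continuously on its two data and is bounded by the larger of their absolute values. So $z_v\in E$ and $\|z_v\|\le2$.

Since $J^A_\beta$ is nonexpansive on all of $E$, Hölder's inequality gives
$$\int(Uz_v-Uz_{v'})\,\varphi(z_v-z_{v'})\,d\mu\ge0$$
for every edge. Multiply by $c_{vv'}$, add, and sum by parts; the series converge absolutely. The nodes of $V_0$ contribute nothing because $U0=0$. The inner nodes other than $v_0$ contribute nothing because $Lz=0$ there. We are left with
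$$\int\xi\,\Phi_1(x,y)\,d\mu+\beta\int w\,\Phi_0(x,y)\,d\mu\ge0 .$$
Put $g=\delta(|x|+|y|)$. By (3.8), (3.9) and (3.11),
$$c\,\varepsilon^{2p-2}e^{-2/\varepsilon}\beta\|w\|^p\le K\int\xi\varphi(x)\,d\mu+C\varepsilon^{-1}\delta^{-\tau}\int|\xi|\,g^\tau\max\{|x|,g\}^\sigma d\mu.\tag{3.12}$$

Where $|x|\le g$, the last integrand equals $|\xi|g^{p-1}\le|\xi|^p+g^p$. Where $|x|>g$, the inequality $\tau>p/2$ shows that it is at most
$$|\xi|\,|x|^{(p-2)/2}g^{p/2}\le|x|^{p-2}\xi^2+g^p.$$
By Lemma 2.2(iii) and the bound on $K$, the right side of (3.12) is therefore at most $C\varepsilon^{-1}\delta^{-\tau}(D+\delta^p)$.

We have $e^{-1/\varepsilon^2}\le\delta\le e^{\varepsilon}e^{-1/\varepsilon^2}$ and $1+\sigma_p+\tau_p=p$. Hence
$$\delta^p\le C\beta^{\theta_p},\qquad\beta^{-1}\delta^{-\tau}\le Ce^{-4/\varepsilon}\beta^{-\theta_p}.$$
Since $r\le\vartheta\le1$, Lemma 2.2(ii) applied to $\vartheta x$ now gives
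$$\|rx-J^A_1(rx)\|^{p^2}\le C\|w\|^p\le C\varepsilon^{1-2p}e^{-2/\varepsilon}\big(1+\beta^{-\theta_p}D\big).$$
For small $\varepsilon$, the factor before the parenthesis is at most $e^{-1/\varepsilon}$. Since $\varepsilon^{-2}\ge p^{-1}\log(1/\beta)$, this proves (3.1). $\square$

We can now prove the convergence theorem.

**Theorem 3.2.** *Let $E=L^p(\mu)$ be real, $1<p<\infty$, and let $A$ and $B$ be m-accretive operators in $E$ with*
$$S=A^{-1}0\cap B^{-1}0\ne\emptyset.$$
*Under Condition B, for all $u,x_0\in E$, the sequence $\{x_n\}$ generated by* (1.1) *converges strongly to $Q_Su$.*

*Proof.* Put $q=Q_Su$. Let $r$ be as in Theorem 3.1 if $p>2$, and let $r=1$ otherwise.

Step 1. Suppose that $\{w_n\}$ is bounded and that, along an infinite set of indices,
$$\|w_n-q\|-\|J^A_{\beta_n}w_n-q\|=O(\alpha_n).$$
We show that, along this set,
$$w_n-J^A_{\beta_n}w_n\to0\quad\text{and}\quad(I-J^A_1)(q+r(w_n-q))\to0.\tag{3.13}$$
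Replacing $A$ by $x\mapsto R^{-1}A(q+Rx)$ with $R$ large, we may assume that $q=0$ and $\|w_n\|\le1$. The first assertion follows from Lemma 2.2(i). If $p\le2$, Lemmas 2.1 and 2.2(i) give
$$\|w_n-J^A_1w_n\|^2=O(\alpha_n/\lambda_n^2)\to0.$$

If $p>2$, it is enough to consider subsequences on which either $\inf\beta_n>0$ or $\beta_n\to0$. In the first case $w_n-J^A_1w_n\to0$ by Lemma 2.1, and Lemma 2.2(ii) completes the argument. In the second case the last factor in (3.1) is bounded by Condition B, and the exponential factor tends to zero.

The same argument applies to $B$ and $\{\gamma_n\}$.

Step 2. We split the indices according to the progress made in one cycle, in the spirit of Maingé [8]. Put $y_n=\alpha_nu+(1-\alpha_n)x_{2n}$ and $R=\max\{\|u-q\|,\|x_0-q\|\}$. By induction, all $x_n$ and $y_n$ lie within distance $R$ of $q$. For $n\ge1$, define the nonnegative numbers
$$a_n=\|x_{2n-1}-q\|,\qquad D_n^B=a_n-\|x_{2n}-q\|,\qquad D^A_n=\|y_n-q\|-a_{n+1}.$$
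The triangle inequality and the subgradient inequality for $\|\cdot\|^2$ give
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nR-(1-\alpha_n)D^B_n-D^A_n,\tag{3.14}$$
$$a_{n+1}^2\le(1-\alpha_n)a_n^2+2\alpha_n\langle u-q,j(y_n-q)\rangle.\tag{3.15}$$
Let $\mathcal N$ be the set of $n$ with $(1-\alpha_n)D^B_n+D^A_n\le\alpha_nR$. Put $c_n=2\langle u-q,j(y_n-q)\rangle$ for $n\in\mathcal N$, and $c_n=0$ otherwise. Using (3.15) on $\mathcal N$ and (3.14) off $\mathcal N$, we obtain
$$a_{n+1}^2\le(1-\alpha_n)a_n^2+\alpha_nc_n .$$

Suppose that $\mathcal N$ is infinite. Along $\mathcal N$, Step 1 applies to $A$ with $w_n=y_n$, and to $B$ with $w_n=x_{2n-1}$. In particular $x_{2n}-x_{2n-1}\to0$, and so $y_n-x_{2n-1}\to0$. It follows that $v_n=q+r(y_n-q)$ satisfies both $v_n-J^A_1v_n\to0$ and $v_n-J^B_1v_n\to0$ along $\mathcal N$. Since $j(v_n-q)=rj(y_n-q)$, Lemma 2.3 gives $\limsup c_n\le0$. This inequality is trivial if $\mathcal N$ is finite.

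By Lemma 2.4, $a_n\to0$. Since $\|x_{2n}-q\|\le a_n$, we conclude that $x_n\to q$. $\square$

Next we show that the exponents in Condition B are sharp. For $p\le2$, we adapt the pair consisting of a rotation and a projection in [12, Example 5.2]. For $p>2$, we use a singular nonlinear operator.

**Theorem 3.3.** *Let $E=L^p(\mu)$ be real with $\dim E\ge2$. Let $0<\theta<\theta_p$ if $2<p<\infty$, and let $\theta=2$ if $1<p\le2$. Suppose that $\alpha_n\in(0,1]$ and $\beta_n,\gamma_n>0$ satisfy*
$$\beta_n^\theta=O(\alpha_n)\quad\text{or}\quad\gamma_n^\theta=O(\alpha_n).$$
*Then there are m-accretive operators $A,B$ with $S\ne\emptyset$, and points $u,x_0$, such that the sequence* (1.1) *has a subsequence at distance at least $\frac12$ from $S$.*

*Proof.* We first find an m-accretive operator $T$ in $\ell_p^2$, a unit vector $e$ and a constant $\kappa$ such that $0\in T0$, $0\notin T(se)$ for $s>0$, and
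$$\langle J^T_\nu(se),j(e)\rangle\ge(1-\kappa\nu^\theta)s\qquad(0\le s\le1,\ \nu>0).\tag{3.16}$$

Case 1. $p\le2$. Let $T(X,Y)=(M_pX+Y,\,M_pY-X)$. This linear map is invertible. By (2.1), it is accretive, hence m-accretive, and $\langle Te,j(e)\rangle=0$ for some unit vector $e$. The identity $J^T_\nu=I-\nu T+\nu^2J^T_\nu T^2$ gives (3.16).

Case 2. $p>2$. Increasing $\theta$ preserves the hypothesis, so assume that $2<\theta<\theta_p$. In this proof put $\sigma=p/\theta-1$ and $\tau=p-1-\sigma$. Then $\sigma>\sigma_p$ and $\tau>0$, so $\sigma/\tau>M_p^2$. Choose $k>p$ such that
$$\frac{k-p+1}{k}\sqrt{\frac\sigma\tau}\ge M_p.$$
Put $\ell=\sqrt{\sigma\tau}/k$ and $\kappa=\ell^{1-p}\sqrt{\sigma/\tau}$, and define
$$T(t,h)=\begin{cases}\big(\kappa\,t_+^{k-p+1}h^\tau,\ -t_+^kh^{-\sigma}\big),&h>0,\\ \{0\}\times(-\infty,0],&h=0,\ t\le0,\\ \emptyset,&\text{otherwise.}\end{cases}$$

This map is $C^1$ on the half-plane $h>0$, and its derivative vanishes where $t\le0$. For $t,h>0$ and $\xi=(\ell tX,hY)$, a direct computation gives
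$$\sum_{i=1}^2(T'(t,h)\xi)_i\,\varphi(\xi_i)=\sqrt{\sigma\tau}\,t^kh^\tau\Big[\sqrt{\tfrac\sigma\tau}\Big(\tfrac{k-p+1}k|X|^p+|Y|^p\Big)+\varphi(X)Y-\varphi(Y)X\Big].$$
This is nonnegative by (2.1). Integration along segments shows that $T$ is accretive on the half-plane. By continuity, we may add the value $0$ at the points $(t,0)$ with $t\le0$. Replacing this value by $(0,-\eta)$, $\eta\ge0$, adds a nonnegative term to each accretivity inequality. So $T$ is accretive.

To see that $I+\nu T$ is onto, let $(X,Y)\in\mathbb R^2$. If $X\le0$, then $(X,Y_+)$ is a preimage. If $X>0$, we must solve
$$t+\nu\kappa t^{k-p+1}h^\tau=X,\qquad h-\nu t^kh^{-\sigma}=Y .$$
For each $t>0$, the second equation has a unique solution $h(t)>0$, which is continuous and increasing in $t$. The left side of the first equation then increases continuously from $0$ to $\infty$. Hence $T$ is m-accretive.

Take $e=(1,0)$. For $(X,Y)=(s,0)$ with $0<s\le1$, we have $t\le s$ and $h^{1+\sigma}=\nu t^k\le\nu$. Therefore
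$$s-t\le\kappa\nu^{1+\tau/(1+\sigma)}s=\kappa\nu^\theta s,$$
which is (3.16).

We now pass to $E$. Identify $\ell_p^2$ with the span of two disjointly supported unit vectors $e_1,e_2$, and let $Pz=\sum_i\langle z,j(e_i)\rangle e_i$. For $z$ in this span, $j(z)$ vanishes on $\ker P$. So $z\mapsto Tz+\ker P$, with domain $D(T)$, is m-accretive in $E$. It has the same zeros as $T$, and its resolvents are $J^T_\nu P$. We again call it $T$.

Let $T_0z=\ker j(e)$ for $z\in\mathbb Re$, and $T_0z=\emptyset$ otherwise. This operator is m-accretive, and all its resolvents equal $z\mapsto\langle z,j(e)\rangle e$. The common zeros of $T$ and $T_0$ form a nonempty subset of $\{se:s\le0\}$. Take $u=x_0=e$.

Suppose that $\gamma_n^\theta=O(\alpha_n)$. Take $A=T_0$ and $B=\eta T$, with $\eta>0$ so small that $\kappa(\eta\gamma_n)^\theta\le\alpha_n/2$ for all $n$. Then $x_{2n+1}=s_ne$, where $s_0=1$ and $s_n\le1$. If $s_{n-1}\ge\frac12$, then (3.16) gives
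$$s_n\ge\alpha_n+(1-\alpha_n)(1-\alpha_n/2)s_{n-1}\ge\tfrac12.$$

Suppose instead that $\beta_n^\theta=O(\alpha_n)$. Take $A=\eta T$ and $B=T_0$, with $\kappa(\eta\beta_n)^\theta\le\alpha_n/2$. Then $x_{2n}=s_ne$, where $s_0=1$ and $s_n\le1$. If $s_n\ge\frac12$, then
$$s_{n+1}\ge(1-\alpha_n/2)(\alpha_n+(1-\alpha_n)s_n)\ge\tfrac12 .$$
In both cases the conclusion follows by induction. $\square$

**Corollary 3.4.** *Let $E=L^p(\mu)$ be real, $1<p<\infty$, with $\dim E\ge2$. Let*
$$\alpha_n=(n+1)^{-\kappa_0},\qquad\beta_n=(n+1)^{-\kappa_1},\qquad\gamma_n=(n+1)^{-\kappa_2},$$
*where $0<\kappa_0\le1$ and $\kappa_1,\kappa_2\ge0$. The sequence* (1.1) *converges strongly to $Q_Su$ for all m-accretive $A,B$ with $S\neq\emptyset$ and all $u,x_0$ if and only if*
$$\begin{cases}\theta_p\max\{\kappa_1,\kappa_2\}\le\kappa_0,&p>2,\\ 2\max\{\kappa_1,\kappa_2\}<\kappa_0,&1<p\le2.\end{cases}$$

*Proof.* Sufficiency is Theorem 3.2. For necessity apply Theorem 3.3, with $\theta=\kappa_0/\max\{\kappa_1,\kappa_2\}$ when $p>2$. $\square$

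*Remark* 3.1. The borderline case is convergent for $p>2$ but not for $p\le2$. The difference comes from the exponential factor in (3.1). For arbitrary parameter sequences, we do not claim that Condition B is necessary.

## 4. Applications

First we allow a contraction in place of the anchor, together with computational errors. In real $L^p$ spaces, the next result contains Theorem 3.6 of [7].

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $f:E\to E$ be a contraction. Suppose that each of the sequences $\{\|e_n\|\}$ and $\{\|e_n'\|\}$ is either summable or $o(\alpha_n)$. Then, for every $u_0\in E$, the sequence*
$$\begin{cases}u_{2n+1}=J^A_{\beta_n}(\alpha_nf(u_{2n})+(1-\alpha_n)u_{2n}+e_n),&n=0,1,\dots,\\ u_{2n}=J^B_{\gamma_n}(u_{2n-1}+e_n'),&n=1,2,\dots,\end{cases}$$
*converges strongly to the unique point $x^*\in S$ with $Q_Sf(x^*)=x^*$.*

*Proof.* We use the comparison argument of [7]. Let $k<1$ be the Lipschitz constant of $f$, and let $\{x_n\}$ be given by (1.1) with $u=f(x^*)$. By Theorem 3.2, $x_n\to x^*$. The numbers $a_n=\|u_{2n-1}-x_{2n-1}\|$ satisfy
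$$a_{n+1}\le(1-(1-k)\alpha_n)a_n+k\alpha_n\|x_{2n}-x^*\|+\|e_n\|+\|e_n'\| .$$
By Lemma 2.4, $a_n\to0$. Also $\|u_{2n}-x_{2n}\|\le a_n+\|e_n'\|\to0$. $\square$

Next, one choice of vanishing parameters works in all the spaces considered here.

**Corollary 4.2.** *We have $\theta_p<4$ for every $p>2$, and $\theta_p\to2$ as $p\to\infty$. Hence, if $\alpha_n=1/(n+1)$ and $\beta_n,\gamma_n\ge(n+1)^{-1/4}$, then Condition B holds for every $1<p<\infty$.*

*Proof.* The inequality $\theta_p<4$ is equivalent to $M_p^2>(p-4)/(3p)$, which is trivial for $p\le4$. By (1.2), $M_p$ is nondecreasing for $p\ge2$. The values $M_4^2=1/8$ and $M_6^2=1/4$, computed in Example 5.1, cover $4\le p\le6$ and $6\le p\le8$ respectively. Taking $t=2/3$ gives $M_8^2\ge(3990/6817)^2>1/3$, which covers $p\ge8$. Finally, $M_p\to1$ as $p\to\infty$, so $\theta_p\to2$. $\square$

Finally, we consider linear operators. For them the exponent is $2$ in every $L^p$, so the excess $\theta_p-2$ is caused by nonlinearity.

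**Theorem 4.3.** *If the graphs of $A$ and $B$ are linear subspaces of $E\times E$, then Theorem 3.2 holds for every $1<p<\infty$ with part* (2) *of Condition B replaced by $\alpha_n=o(\lambda_n^2)$.*

*Proof.* It is enough to prove the second assertion of (3.13) for $p>2$, with $r=1$. We may assume that $q=0$ and $\|w_n\|\le1$. Subsequences on which $w_n\to0$ cause no difficulty, so we may also assume that $\inf\|w_n\|>0$.

Let $g_n\in E^*$ be a unit functional with $\langle J^A_{\beta_n}w_n,g_n\rangle=\|J^A_{\beta_n}w_n\|$. Then
$$1-\|(J^A_{\beta_n})^*g_n\|=O(\alpha_n).$$
The contractions $(J^A_\lambda)^*$ are the resolvents of the adjoint relation $A^*$, which is therefore m-accretive in $E^*=L^{p/(p-1)}(\mu)$. Lemmas 2.1 and 2.2(i), applied in this space, give $g_n-(J^A_1)^*g_n\to0$. Since $w_n-J^A_{\beta_n}w_n\to0$, we obtain
$$\|J^A_1w_n\|\ge\langle w_n,(J^A_1)^*g_n\rangle=\|w_n\|+o(1).$$
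By Lemma 2.2(i), $w_n-J^A_1w_n\to0$. $\square$

*Remark* 4.1. Case 1 in the proof of Theorem 3.3 is valid for every $p$ and produces linear relations. So, when $\dim E\ge2$, the $o$ in Theorem 4.3 cannot be replaced by $O$.

## 5. Numerical examples

**Example 5.1.** For $p=4$ and $p=6$, the substitution $v=t^{-1}-t$ turns the quotient in (1.2) into $v/(v^2+2)$ and $v/(v^2+1)$ respectively. Hence
$$M_4^2=\tfrac18,\qquad M_6^2=\tfrac14,\qquad\theta_4=\theta_6=3.$$
For $p=3$, put $v=t^{-1}-2+t$. The square of the quotient is $v/((v+4)(v+1)^2)$, which is largest at $v=\sqrt3-1$. Hence
$$M_3^2=\frac{2\sqrt3-3}9,\qquad\theta_3=1+\sqrt3.$$
Table 1 shows that $\theta_p$ is not monotone in $p$.

Table 1. Rounded values of $M_p$ and $\theta_p$

| $p$ | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|
| $M_p$ | 0.227 | 0.354 | 0.438 | 0.500 | 0.644 | 0.938 |
| $\theta_p$ | 2.73 | 3.00 | 3.04 | 3.00 | 2.75 | 2.11 |

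**Example 5.2.** Take $\alpha_n=1/(n+1)$, as in the experiments of [7], and let $\beta_n=\gamma_n=(n+1)^{-\kappa}$ with $\kappa\ge0$. Condition A of [7] allows only $\kappa=0$. The modulus of convexity alone, through Lemmas 2.1 and 2.2(i), allows $\kappa<1/4$ in $L^4[0,1]$ and $\kappa<1/6$ in $L^6[0,1]$. By Corollary 3.4, in both spaces the algorithm converges to $Q_Su$ for all pairs of m-accretive operators with a common zero, and all $u,x_0$, exactly when $\kappa\le1/3$.

## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. **220** (2017), 803–816.

[2] K. Aoyama and M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, J. Fixed Point Theory Appl. **21** (2019), Paper No. 35.

[3] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, Leyden, 1976.

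[4] H. H. Bauschke, P. L. Combettes, and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal. **60** (2005), no. 2, 283–301.

[5] O. A. Boikanyo and G. Moroşanu, *On the method of alternating resolvents*, Nonlinear Anal. **74** (2011), 5147–5160.

[6] O. A. Boikanyo and G. Moroşanu, *The method of alternating resolvents revisited*, Numer. Funct. Anal. Optim. **33** (2012), no. 11, 1280–1287.

[7] J. K. Kim and T. M. Tuyen, *Alternating resolvent algorithms for finding a common zero of two accretive operators in Banach spaces*, J. Korean Math. Soc. **54** (2017), no. 6, 1905–1926.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[9] K. Makarychev and Y. Makarychev, *Metric extension operators, vertex sparsifiers and Lipschitz extendability*, arXiv:1006.4607, 2010.

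[10] J. Merí and A. Quero, *On the numerical index of the real two-dimensional $L_p$ space*, arXiv:2205.08807, 2022.

[11] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), no. 1, 287–292.

[12] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.

[13] N. C. Wong, D. R. Sahu, and J. C. Yao, *Solving variational inequalities involving nonexpansive type mappings*, Nonlinear Anal. **69** (2008), no. 12, 4732–4753.

[14] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), no. 12, 1127–1138.

[15] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), no. 1, 240–256.
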